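\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\FCH}{\mathsf{FP}^{\mathsf{CH}}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\star}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title[Neural networks for McKean--Vlasov SDEs on long horizons]{Deep neural networks overcome the curse of dimensionality for McKean--Vlasov equations on long time horizons if and only if the permanent has small circuits}
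\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider McKean--Vlasov SDEs with additive noise whose interaction kernel is a bounded Lipschitz ReLU network. We prove that the associated expectations can always be approximated by networks of size polynomial in the dimension $d$, the reciprocal accuracy, and the time horizon $T$ if and only if the permanent has Boolean circuits of polynomial size. If the permanent needs exponential circuits, then the critical horizon is of order $\log d$. The main step is unconditional: the noise leaves only $O(T)$ possibly unstable modes, and as a result the equation can be solved with exponential precision within the counting hierarchy.
\end{abstract}
\maketitle

\section{Introduction}

A McKean--Vlasov stochastic differential equation (SDE) describes a typical member of a large population of weakly interacting diffusions. Its drift is an average over the law of the solution, and this law solves a nonlinear Fokker--Planck equation, see \cite{McK,Szn}. On a fixed time interval these equations are tractable in high dimensions. Multilevel Picard approximations have cost polynomial in the dimension $d$ and the reciprocal accuracy $1/\epsilon$, see \cite{HKN} and the extensions \cite{NNS1,NNS2}. Neufeld and Nguyen \cite{NN} deduced that rectified deep neural networks (DNNs) of polynomial size approximate the map from the initial value to the expectation of an observable.

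These bounds rest on Gr\"onwall's inequality and grow at least exponentially in the horizon $T$. However, relaxation to equilibrium and the training of wide neural networks often take a time that grows with $d$. Particle approximations are known to be accurate uniformly in time under convexity, weak interaction, or convergence assumptions, see, e.g., \cite{Mal,DEGZ,LLF,GB}. We study the following question: without such assumptions, can the size of the DNNs be polynomial in $d$, $1/\epsilon$, \emph{and} $T$?

Two comparisons suggest opposite answers. For an SDE with bounded drift, additive noise, and no interaction, Girsanov's theorem replaces Gr\"onwall's inequality and the answer is yes. On the other hand, simulating quadratic dynamics of Boltzmann type for polynomially many steps is $\mathsf{PSPACE}$-complete \cite{ARV}, and so is solving Lipschitz ordinary differential equations with exponential precision \cite{Kaw}.

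We show that McKean--Vlasov SDEs follow a third pattern. The answer is yes exactly when the permanent, or equivalently every counting problem in $\#\mathsf{P}$, has circuits of polynomial size. To our knowledge, neither implication was known.

\subsection{Notations}
We write $\lVert\cdot\rVert$ for the Euclidean norm on $\R^k$ and $\CC^k$, $\lVert v\rVert_\infty=\sup\lVert v(\cdot)\rVert$ for functions, and $a\cdot b=\sum_ia_ib_i$, also for complex vectors. The letter $C$ denotes absolute constants. For an $n\times n$ matrix $A$ let $\per A=\sum_{\pi}\prod_{i}A_{i\pi(i)}$, where $\pi$ runs over all permutations. Let $\Per(n)$ be the least size of a Boolean circuit which computes $\per A$ for all $A\in\{0,1\}^{n\times n}$.

The counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots\subseteq\mathsf{PSPACE}$, see \cite{Wag}. Let $\FCH$ be the class of functions computable in polynomial time with an oracle from $\mathsf{CH}$. We use two standard facts, cf.\ \cite{Val,Bur}.
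\begin{enumerate}
\item[(F1)] If $g\in\FCH$ is integer valued and $N$ is a polynomial, then $a\mapsto\sum_{\omega\in\{0,1\}^{N(|a|)}}g(a,\omega)$ belongs to $\FCH$.
\item[(F2)] If $\Per(n)$ grows at most polynomially, then $\mathsf{PP}$, hence $\mathsf{CH}$, and hence every function in $\FCH$ has circuits of polynomial size.
\end{enumerate}

\subsection{A mathematical framework for DNNs}

\begin{setting}\label{s:dnn}
A DNN is a tuple $\Phi=((W_1,B_1),\ldots,(W_{H+1},B_{H+1}))$ of matrices and vectors of compatible dimensions. Its realization $\calR(\Phi)$ is the composition of the maps $y\mapsto W_iy+B_i$, with the componentwise positive part inserted between consecutive ones. Let $\calP(\Phi)$ be the number of entries of $\Phi$, let $w(\Phi)$ be their largest modulus, and call
\[
\calS(\Phi)=\calP(\Phi)+\log_2(2+w(\Phi))
\]
the size of $\Phi$. For bounded Lipschitz functions $\mu\colon\R^d\times\R^d\to\R^d$, $f\colon\R^d\to\R$, a standard Brownian motion $W$, and $x\in\R^d$, let $X^x$ be the unique solution (see \cite{Szn}) of
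\begin{equation}\label{e:mv}
X^x_t=x+\int_0^t\E\bigl[\mu(z,X^x_s)\bigr]\big|_{z=X^x_s}\,ds+W_t,
\end{equation}
and let $u_T(x)=\E[f(X^x_T)]$. A DNN $\Psi$ is an $\epsilon$-approximation for $(\mu,f,T)$ if
\[
\Bigl(\int_{[0,1]^d}\lvert(\calR(\Psi))(x)-u_T(x)\rvert^2\,dx\Bigr)^{1/2}\le\epsilon .
\]
\end{setting}

\begin{setting}\label{s:adm}
Assume Setting~\ref{s:dnn}. A family $(\mu_d,f_d)_{d\in\N}$ is admissible if there exists $c\in[1,\infty)$ such that for all $d\in\N$ the functions $\mu_d\colon\R^{2d}\to\R^d$ and $f_d\colon\R^d\to\R$ are $c$-Lipschitz, are bounded by $cd^c$, and are realized by DNNs of size at most $cd^c$. Let $\calN(d,T,\epsilon)$ be the infimum of the sizes of all $\epsilon$-approximations for $(\mu_d,f_d,T)$.
\end{setting}

The equation and the error criterion are those of \cite{NN}. The second term in $\calS$ makes a comparison with Boolean circuits possible, and it still allows exponentially large weights. In contrast to \cite{NN}, the coefficients are bounded and are represented exactly. Item \eqref{t2:iii} of Theorem~\ref{t:horizon} shows what happens if they are only approximable.

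\subsection{Main results}

\begin{theorem}\label{t:main}
Assume Setting~\ref{s:adm}. Then the following statements are equivalent.
\begin{enumerate}[(i)]
\item\label{t1:i} For every admissible family there exists $\eta\in(0,\infty)$ such that $\calN(d,T,\epsilon)\le\eta(dT/\epsilon)^\eta$ for all $d,T\in\N$, $\epsilon\in(0,1)$.
\item\label{t1:ii} For every admissible family there exists $\eta\in(0,\infty)$ such that $\calN(d,d,\frac1{100})\le\eta d^\eta$ for all $d\in\N$.
\item\label{t1:iii} For every admissible family there exists $\eta\in(0,\infty)$ such that $\calN(d,T,\epsilon)\le\eta(dT\log(3/\epsilon))^\eta$ for all $d,T\in\N$, $\epsilon\in(0,1)$.
\item\label{t1:iv} $\Per(n)$ grows at most polynomially in $n$.
\end{enumerate}
\end{theorem}

Statement \eqref{t1:iv} is widely believed to be false. The next theorem quantifies the dependence on $T$.

\begin{theorem}\label{t:horizon}
Assume Setting~\ref{s:adm}. There exists an absolute constant $C$ such that the following items hold.
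\begin{enumerate}[(i)]
\item\label{t2:i} For every admissible family there exists $\eta\in(0,\infty)$ such that $\calN(d,T,\epsilon)\le\eta(d/\epsilon)^\eta e^{\eta T}$ for all $d,T\in\N$, $\epsilon\in(0,1)$. If no $\mu_d$ depends on its second argument, then $e^{\eta T}$ can be replaced by $T^\eta$.
\item\label{t2:ii} Let $d,T\in\N$ satisfy $d\ge C$ and $C\log d\le T\le d$, and let $n=\lfloor\min\{T/C,d^{1/3}\}\rfloor$. Then there exist $3$-Lipschitz functions $\mu,f$, bounded by $d^C$ and realized by DNNs of size at most $d^C$, such that every $\frac1{100}$-approximation $\Psi$ for $(\mu,f,T)$ satisfies
\[
(d\,\calS(\Psi))^C\ge\Per(n).
\]
\item\label{t2:iii} For $d,T,n$ as in \eqref{t2:ii} there exist $3$-Lipschitz functions $\mu,f$, bounded by $d^C$, with the following properties. For every $\varepsilon\in(0,1)$ they are uniformly within $\varepsilon$ of $3$-Lipschitz realizations of DNNs of size at most $(d/\varepsilon)^C$. Every $\frac1{100}$-approximation $\Psi$ for $(\mu,f,T)$ satisfies $\calP(\Psi)\ge2^{n/4}$.
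\end{enumerate}
\end{theorem}

Suppose that $\Per(n)\ge2^{\alpha n}$ for some $\alpha>0$ and all large $n$. This is the circuit version of a bound which follows from the randomized exponential time hypothesis \cite{DHMTW}. Then \eqref{t2:i} and \eqref{t2:ii} show, for horizons $T_d\le d$, that $\calN(d,T_d,\epsilon)$ is polynomial in $d/\epsilon$ for all admissible families if and only if $T_d=O(\log d)$.

The implication from \eqref{t1:iv} to \eqref{t1:iii} in Theorem~\ref{t:main} comes from an unconditional result on arbitrary efficiently computable coefficients.

\begin{setting}\label{s:code}
Let $\Lambda,q\in\N$. A problem of size $\Lambda$ consists of $d,T\in\{1,\ldots,\Lambda\}$, $x\in[0,1]^d$, and $\Lambda$-Lipschitz functions $\mu\colon\R^{2d}\to\R^d$, $f\colon\R^d\to\R$ which are bounded by $\Lambda$. A $q$-code of the problem consists of $d$, $T$, a point of $2^{-q}\Z^d$ within $2^{-q}$ of $x$ in each coordinate, and a Boolean circuit which for $(z,y)\in(2^{-q}\Z\cap[-q,q])^{2d}$ returns $\mu(z,y)$ and $f(y)$ with error at most $2^{-q}$ in each coordinate.
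\end{setting}

\begin{theorem}\label{t:ch}
There exist $\Lambda_0\in\N$, a polynomial $q$ with $q(\Lambda)\ge\Lambda^4$, and $\mathcal A\in\FCH$ such that for every $\Lambda\ge\Lambda_0$, written in unary, every problem of size $\Lambda$, and every $q(\Lambda)$-code $\mathfrak c$ of this problem we have
\[
\lvert\mathcal A(\Lambda,\mathfrak c)-u_T(x)\rvert\le2^{-\Lambda}.
\]
\end{theorem}

In particular, computing $u_T(x)$ is not $\mathsf{PSPACE}$-hard unless $\mathsf{PSPACE}=\mathsf{CH}$. No smallness or stability is assumed, and perturbations may grow exponentially in time. Time stepping and Picard iteration nest a number of integrals that grows with $T$. The content of Theorem~\ref{t:ch} is that a bounded number of nested sums suffices.

\subsection{Outline of the proof and organization of the paper}
The drift of \eqref{e:mv} is a fixed point of a map $\calM$ on drifts. By Girsanov's theorem, the derivative of $\calM$ at this fixed point is an isometry followed by an operator of squared Hilbert--Schmidt norm at most $T\lVert\mu\rVert_\infty^2$. Hence only $O(T\lVert\mu\rVert_\infty^2)$ modes can be unstable, whatever the dimension. In Section~\ref{sec:pert} we show that the iteration contracts on the whole of $[0,T]$ once these modes are prescribed. In Section~\ref{sec:sum} we expand the stabilized iteration into trees and obtain the drift, with exponential precision, as a single sum. The prescribed values are unknown, but they have a short description which can be searched for and checked. This gives Theorem~\ref{t:ch}.

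Section~\ref{sec:dnn} contains the DNN constructions. In particular, we build a kernel for which the population averages $2^n$ numbers and the mean then extracts the last digits of this average in time $O(n+\log d)$. Theorems~\ref{t:horizon} and~\ref{t:main} are proved in Section~\ref{sec:final}.

Several ingredients are borrowed. Treating finitely many unstable modes separately is the idea behind determining modes and nodes \cite{FT} and the recursive projection method \cite{SK}. Tree expansions in kinetic theory go back to Wild \cite{Wild}, and the link between integration and $\#\mathsf P$ to Friedman \cite{Fri}. The entropy argument in Lemma~\ref{l:pert} is standard, cf.\ \cite{Lac}. Abrams and Lloyd \cite{AL} used nonlinear amplification of exponentially small averages to solve counting problems in nonlinear quantum mechanics. That noise can lower the complexity of a dynamical system was shown for invariant measures in \cite{BGR}.

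\section{Perturbation lemmas}\label{sec:pert}

Throughout Sections~\ref{sec:pert} and~\ref{sec:sum} we assume that $\Lambda$ exceeds a sufficiently large absolute constant $\Lambda_0$ and that $q$ is a sufficiently large fixed polynomial. We write $\poly(\Lambda)$ for quantities bounded by a fixed power of $\Lambda$. Running times and circuit sizes are called polynomial if they are bounded by a fixed polynomial in $\Lambda$ and the length of the code.

\begin{setting}\label{s:M}
Fix a problem of size $\Lambda$ and a $q(\Lambda)$-code of it. Let $L=\Lambda^4$ and $Q=[-L,L]^d$, let $\pi\colon\R^d\to Q$ be the nearest point projection, and let $\nu(z,y)=\mu(\pi z,y)$. For bounded measurable $v\colon[0,T]\times\R^d\to\CC^d$ let
\begin{gather*}
\calE(v)=\exp\Bigl(\int_0^Tv(s,x+W_s)\cdot dW_s-\frac12\int_0^T(v\cdot v)(s,x+W_s)\,ds\Bigr),\\
\calM(v)(t,z)=\E\bigl[\calE(v)\nu(z,x+W_t)\bigr],\qquad \mathcal F(v)=\E\bigl[\calE(v)f(x+W_T)\bigr].
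\end{gather*}
Let $h=2^{-10L}$ and $\Gamma=(h\Z\cap[0,T])\times(h\Z^d\cap Q)\times\{1,\ldots,d\}$. For $\gamma=(t,z,i)\in\Gamma$ write $v(\gamma)=v_i(t,z)$. A grid function is an element of $\CC^\Gamma$, extended to $[0,T]\times Q$ by multilinear interpolation and to $[0,T]\times\R^d$ by $v(t,z)=v(t,\pi z)$.
\end{setting}

For real $v$, Girsanov's theorem gives $\calM(v)(t,z)=\E[\nu(z,Y_t)]$ and $\mathcal F(v)=\E[f(Y_T)]$, where $dY_t=v(t,Y_t)\,dt+dW_t$ and $Y_0=x$. Complex drifts are needed for a Cauchy estimate later on. It\^o's isometry and Gr\"onwall's inequality show for all $v$ that
\begin{equation}\label{e:E}
\E\lvert\calE(v)\rvert^2\le e^{T\lVert v\rVert_\infty^2}.
\end{equation}

\begin{lemma}[Perturbation lemma]\label{l:pert}
Assume Setting~\ref{s:M} and let $v$ be a real grid function with $\lVert v\rVert_\infty\le2\Lambda$ and $\lVert v-\calM(v)\rVert_\infty\le2^{-L}$. Then $\lvert\mathcal F(v)-u_T(x)\rvert\le2^{-\Lambda-1}$.
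\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:pert}]
Let $Y$ be as above and let $H(t)$ be the relative entropy of the law of $Y$ on $[0,t]$ with respect to that of $X^x$. Pinsker's inequality and the fact that $\nu=\mu$ on $Q\times\R^d$ give
\[
\bigl\lVert v(s,z)-\E[\mu(z,X_s^x)]\bigr\rVert\le2^{-L}+3\Lambda\mathbf 1_{\{z\notin Q\}}+\Lambda\sqrt{2H(s)}.
\]
Since $1+2\Lambda T\le L/2$, we have $\P(Y_s\notin Q)\le2de^{-L^2/(8T)}$. Hence Girsanov's theorem yields
\[
H(t)\le\int_0^t\Bigl(2\cdot4^{-L}+18\Lambda^2\,\P(Y_s\notin Q)+2\Lambda^2H(s)\Bigr)ds\le2^{-L}+2\Lambda^2\int_0^tH(s)\,ds.
\]
Thus $H(T)\le2^{-L}e^{2\Lambda^3}$, and $\lvert\mathcal F(v)-u_T(x)\rvert\le\Lambda\sqrt{2H(T)}\le2^{-\Lambda-1}$.
\end{proof}

Next we confine the exponential factor in this proof to finitely many directions.

\begin{setting}\label{s:K}
Assume Setting~\ref{s:M}. Let $X$ solve \eqref{e:mv} with $\nu$ in place of $\mu$ and let $b(t,z)=\E[\nu(z,X_t)]$, so that $\calM(b)=b$. Let $m(dt,dz)=dt\,\P(X_t\in dz)$ and let $\lVert\cdot\rVert_m$ be the norm of $L^2(m;\CC^d)$. For $g\in L^2(\P;\CC)$, with norm $\lVert g\rVert_2$, let
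\[
(Kg)(t,z)=\E[g\,\nu(z,X_t)].
\]
Let $\tn{u}=\max\{\lVert u\rVert_\infty,32\Lambda\lVert u\rVert_m\}$, $\varrho=(32\Lambda T)^{-1}$, and $\delta=\Lambda^{-7}$.

A real grid function is short if a circuit of polynomial size computes its values on $\Gamma$ in binary. A linear functional is short if it has the form $\ell(v)=\sum_ja_jv(\gamma_j)$ with $\poly(\Lambda)$ terms, where $\gamma_j\in\Gamma$, the real numbers $a_j$ have $\poly(\Lambda)$ binary digits, and $\sum_j\lvert a_j\rvert\le\Lambda^2$.
\end{setting}

For $\lVert g\rVert_2\le1$, the Cauchy--Schwarz inequality gives $\lVert Kg\rVert_\infty\le\Lambda$ and
\begin{equation}\label{e:mod}
\lVert Kg(t,z)-Kg(t',z')\rVert\le\Lambda\bigl(\lVert\pi z-\pi z'\rVert+\Lambda\lvert t-t'\rvert+\sqrt{d\lvert t-t'\rvert}\bigr).
\end{equation}
The following lemma is an instance of Maurey's sampling argument.

\begin{lemma}\label{l:sample}
Assume Setting~\ref{s:K}. Then the following items hold.
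\begin{enumerate}[(i)]
\item\label{sa:i} For every real $g$ with $\lVert g\rVert_2\le1$ there exists a short grid function $w$ with $\lVert w-Kg\rVert_\infty\le\delta$.
\item\label{sa:ii} For every real $e$ with $\lVert e\rVert_m\le1$ there exists a short functional $\ell$ such that $\lvert\ell(Kg)-\int Kg\cdot e\,dm\rvert\le\delta\lVert g\rVert_2$ for all $g\in L^2(\P;\CC)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sample}]
For \eqref{sa:i} we may assume that $g\ne0$. Take a dyadic lattice in $[0,T]\times Q$ with mesh in $[\Lambda^{-20}/2,\Lambda^{-20}]$. It has $\poly(\Lambda)$ times and $2^{\poly(\Lambda)}$ points. Replacing $X_t$ by $\pi X_t$ changes $Kg(t,z)$ by at most $2\Lambda\P(X_t\notin Q)^{1/2}\le\delta/4$. Draw $J$ independent copies $(s^j,X^j)$ of $(\operatorname{sign}g,X)$ under the probability measure $\lvert g\rvert\,d\P/\E\lvert g\rvert$. By Hoeffding's inequality and a union bound, for some $J=\poly(\Lambda)$ there is an outcome for which
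\[
\frac{\E\lvert g\rvert}{J}\sum_{j=1}^Js^j\nu(z,\pi X^j_t)
\]
is within $\delta/2$ of $Kg(t,z)$ at all lattice points. On the lattice this expression involves only $\poly(\Lambda)$ stored numbers. Using the code, a circuit of polynomial size evaluates it up to $\delta/4$. At a grid point let $w$ be the result for a nearest lattice point. Then \eqref{e:mod} proves \eqref{sa:i}.

For \eqref{sa:ii} draw $(t_j,z_j)$, $j\le J$, independently from $m/T$ and let $\ell(v)=\frac TJ\sum_je(t_j,z_j)\cdot v(t_j,z_j)$. Then
\[
\ell(Kg)-\int Kg\cdot e\,dm=\E[gD],
\]
where $D$ is the centered empirical mean of the $L^2(\P)$-valued random variables $Te(t_j,z_j)\cdot\nu(z_j,X_{t_j})$. The mean of $\lVert D\rVert_2^2$ over the draws is at most $T\Lambda^2/J$. The mean of the sum of the moduli of the coefficients of $\ell$ is at most $\sqrt{dT}\le\Lambda$. For $J=\Lambda^{18}$, Markov's inequality gives an outcome in which $\lVert D\rVert_2\le\delta/2$ and this sum is at most $4\Lambda$. We move each $(t_j,\pi z_j)$ to a nearest grid point and round the coefficients. By \eqref{e:mod} this proves \eqref{sa:ii}.
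\end{proof}

\begin{lemma}[Contraction up to finite rank]\label{l:rank}
Assume Setting~\ref{s:K}. Then there exist an integer $k\le1024\,T\lVert\mu\rVert_\infty^2$, short grid functions $w_1,\ldots,w_k$ bounded by $33\Lambda$, and short functionals $\ell_1,\ldots,\ell_k$ such that the operator $Fv=\sum_{i=1}^k\ell_i(v)w_i$ satisfies for all complex $u$ with $\tn u\le\varrho$ that
\begin{equation}\label{e:contr}
\tn{(I-F)(\calM(b+u)-b)}\le\tfrac18\tn u .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
First, $K\colon L^2(\P)\to L^2(m)$ is an integral operator with a real kernel, and its squared Hilbert--Schmidt norm is at most $T\lVert\mu\rVert_\infty^2$. Let $s_1,\ldots,s_k$ be its singular values larger than $1/32$. Then $k\le1024\,T\lVert\mu\rVert_\infty^2$. Let $g_1,\ldots,g_k$ be corresponding real orthonormal right singular vectors, let $e_i=Kg_i/s_i$, and let $\Pi v=\sum_i(\int v\cdot e_i\,dm)e_i$. We have the pointwise identity $(I-\Pi)Kg=K(g-\sum_i\E[gg_i]g_i)$. Therefore
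\begin{equation}\label{e:Pi}
\lVert(I-\Pi)Kg\rVert_\infty\le\Lambda\lVert g\rVert_2,\qquad\lVert(I-\Pi)Kg\rVert_m\le\tfrac1{32}\lVert g\rVert_2 .
\end{equation}
Item \eqref{sa:i} of Lemma~\ref{l:sample}, applied to $g_i/(32s_i)$, gives short $w_i$ with $\lVert w_i-e_i\rVert_\infty\le32\delta$. In particular, $\lVert w_i\rVert_\infty\le33\Lambda$. Item \eqref{sa:ii}, applied to $e_i$, gives $\ell_i$. Then
\[
\lVert(F-\Pi)Kg\rVert_\infty\le k\bigl(32\delta\sqrt T\Lambda+33\Lambda\delta\bigr)\lVert g\rVert_2\le\frac{\lVert g\rVert_2}{32\sqrt T}.
\]
Since $m$ has mass $T$, this and \eqref{e:Pi} show that
\begin{equation}\label{e:FK}
\tn{(I-F)Kg}\le2\Lambda\lVert g\rVert_2 .
\end{equation}

Next, let $Z$ solve $dZ_t=Z_t\,u(t,X_t)\cdot dW_t$ with $Z_0=1$, where $W$ drives $X$. Girsanov's theorem for the real drift $b$ gives
\begin{equation}\label{e:gir}
\calM(b+u)-b=K(Z_T-1).
\end{equation}
Let $a=T\lVert u\rVert_\infty^2\le1$ and write $Z_T-1=\int_0^Tu\cdot dW+\int_0^T(Z_s-1)u\cdot dW$. The first integral has norm $\lVert u\rVert_m$. Since $\E\lvert Z_s-1\rvert^2\le e^{s\lVert u\rVert_\infty^2}-1$, the second has squared norm at most $e^a-1-a\le a^2$. Hence
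\begin{equation}\label{e:Z}
\lVert Z_T-1\rVert_2\le\lVert u\rVert_m+T\lVert u\rVert_\infty^2\le\frac{\tn u}{16\Lambda}.
\end{equation}
Combining \eqref{e:FK}--\eqref{e:Z} gives \eqref{e:contr}.
\end{proof}

\section{Representation of the drift by a single sum}\label{sec:sum}

We call a map $P\colon\CC^\Gamma\to\CC^\Gamma$ \emph{explicit} if
\begin{equation}\label{e:expl}
P(v)(\gamma)=\sum_{\omega\in\{0,1\}^N}g(\gamma,\omega)\prod_{\gamma'\in\mathbf l(\gamma,\omega)}v(\gamma'),
\end{equation}
where $N$ is polynomial and a circuit of polynomial size computes the number $g(\gamma,\omega)\in2^{-N}\Z$ and the list $\mathbf l(\gamma,\omega)$ of at most $N$ elements of $\Gamma$. Lists may be empty or contain repetitions. Explicit maps $\CC^\Gamma\to\CC$ are defined in the same way.

\begin{lemma}\label{l:quad}
Assume Setting~\ref{s:M}. From $\Lambda$ and the code one can construct, in polynomial time, circuits for explicit maps $M\colon\CC^\Gamma\to\CC^\Gamma$ and $M_f\colon\CC^\Gamma\to\CC$ such that all grid functions $v$ with $\lVert v\rVert_\infty\le2\Lambda$ satisfy
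\[
\lVert M(v)-\calM(v)\rVert_\infty\le2^{-4L},\qquad\lvert M_f(v)-\mathcal F(v)\rvert\le2^{-4L}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:quad}]
By \eqref{e:E} we have
\[
\lVert\calM(v)(t,z)-\calM(v)(t',z')\rVert\le\Lambda e^{2\Lambda^3}\bigl(\lVert\pi z-\pi z'\rVert+\sqrt{d\lvert t-t'\rvert}\bigr).
\]
Hence $\calM(v)$ is within $2^{-4L-1}$ of its interpolant. It thus suffices to approximate $\E[\calE(v)\varphi(x+W_t)]$ up to $2^{-5L}$, where $\varphi=\nu_i(z,\cdot)$ with $(t,z,i)\in\Gamma$, or $\varphi=f$ and $t=T$.

Let $I_0=1$ and $I_n(t)=\int_0^tI_{n-1}(s)v(s,x+W_s)\cdot dW_s$. With $a=4\Lambda^3$, It\^o's isometry and \eqref{e:E} give
\[
\E\Bigl\lvert\calE(v)-\sum_{n<\Lambda^5}I_n(T)\Bigr\rvert^2\le\frac{e^aa^{\Lambda^5}}{(\Lambda^5)!}\le2^{-12L}.
\]
Let $(P_t)$ be the heat semigroup. We have $\varphi(x+W_t)=P_t\varphi(x)+\int_0^t\nabla P_{t-s}\varphi(x+W_s)\cdot dW_s$ and $\nabla P_s\varphi(y)=\E[\varphi(y+W_s)W_s]/s$ for every bounded measurable $\varphi$. It\^o's isometry and induction on $n$ therefore yield the familiar formula (cf.\ \cite{HTT})
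\[
\E[I_n(T)\varphi(x+W_t)]=\int\limits_{0<t_1<\cdots<t_n<t}\E\Bigl[\varphi(y_{n+1})\prod_{j=1}^n\frac{v(t_j,y_j)\cdot\xi_j}{\sqrt{t_{j+1}-t_j}}\Bigr]dt_1\cdots dt_n .
\]
Here $t_0=0$, $t_{n+1}=t$, the vectors $\xi_0,\ldots,\xi_n$ are independent and standard normal, and $y_j=x+\sum_{l<j}\sqrt{t_{l+1}-t_l}\,\xi_l$. The substitution $t_j=t_{j+1}(1-r_j^2)$ removes the singularities and turns the right-hand side into
\begin{equation}\label{e:int}
\int_{[0,1]^n}\E\Bigl[\varphi(y_{n+1})\prod_{j=1}^n2\sqrt{t_{j+1}}\;v(t_j,y_j)\cdot\xi_j\Bigr]dr .
\end{equation}

For $n<\Lambda^5$ we now make three approximations, each with error at most $2^{-6L}$ uniformly in $v$. First, we restrict $\xi$ to a cube of side length $\poly(\Lambda)$. This is possible because the expression in brackets is bounded by $2^{\poly(\Lambda)}\prod_{j\ge1}\lVert\xi_j\rVert$. Since $v$ is $2^{\poly(\Lambda)}$-Lipschitz, the integrand, including the Gaussian density, is then $\frac12$-H\"older in $(r,\xi,x)$ with constant $2^{\poly(\Lambda)}$. Second, we replace the integral by a Riemann sum of mesh $2^{-\poly(\Lambda)}$, whose nodes are indexed by $\poly(\Lambda)$ bits. Third, we compute the times, the points $y_j$, the scalar factors, and the value of $\varphi$ at each node with $\poly(\Lambda)$ digits. The code allows this if $q$ is large enough.

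Finally, we expand each scalar product into $d$ terms and each interpolated value of $v$ into $2^{d+1}$ terms. The choices of terms, the node, and $n$ together take $\poly(\Lambda)$ bits. The result has the form \eqref{e:expl}.
\end{proof}

Let $P$ be explicit. The equation $U=\tau P(U)$ has a unique solution $U=\sum_{j\ge1}\tau^jU^P_j$ in formal power series, and its coefficients are sums over plane trees. Listing the vertices in depth-first order gives
\begin{equation}\label{e:tree}
U_j^P(\gamma)=\sum_{\omega_1,\ldots,\omega_j\in\{0,1\}^N}G(\gamma,\omega_1,\ldots,\omega_j),
\end{equation}
where $G$ is computed as follows. Start with a stack containing $\gamma$. In step $i$, remove the top element $\gamma_i$ and put the list $\mathbf l(\gamma_i,\omega_i)$ on the stack. If the stack is empty for the first time after step $j$, then $G=\prod_{i\le j}g(\gamma_i,\omega_i)$. Otherwise $G=0$.

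\begin{lemma}\label{l:tree}
Assume Setting~\ref{s:K} and let $M$ be as in Lemma~\ref{l:quad}. Then there exist a short grid function $\bar b$ and an explicit map $P$ such that the real grid function
\begin{equation}\label{e:v}
v=\bar b+\sum_{j=1}^{3L}U^P_j
\end{equation}
satisfies $\tn{v-b}\le4\cdot2^{-3L}$, $\lVert v\rVert_\infty\le2\Lambda$, and $\lVert M(v)-v\rVert_\infty\le2^{-2L}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:tree}]
Since $b=K1$, Lemma~\ref{l:sample} gives a short $\bar b$ with $\tn{\bar b-b}\le32\Lambda\sqrt T\delta\le\varrho/8$. Let $w_i,\ell_i,F$ be as in Lemma~\ref{l:rank}, choose $\beta_i\in2^{-4L}\Z$ with $\lvert\beta_i-\ell_i(b)\rvert\le2^{-4L}$, and let
\[
\Theta(w)=(I-F)M(w)+\sum_{i=1}^k\beta_iw_i,\qquad P(u)=\Theta(\bar b+u)-\bar b .
\]
Expanding the products in $M(\bar b+u)$ over subsets of their factors shows that $P$ is explicit. Moreover,
\[
\Theta(w)-b=(I-F)(\calM(w)-b)+(I-F)(M(w)-\calM(w))+\sum_{i=1}^k(\beta_i-\ell_i(b))w_i .
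\]
If $\tn{w-b}\le\varrho$, then $\lVert w\rVert_\infty\le2\Lambda$, and the last two terms have norm at most $\poly(\Lambda)2^{-4L}$. Hence \eqref{e:contr} shows for all such grid functions $w$ that
\begin{equation}\label{e:Theta}
\tn{\Theta(w)-b}\le\tfrac18\tn{w-b}+2^{-3L}.
\end{equation}

Define polynomials in $\tau\in\CC$ by $V_0=0$ and $V_{n+1}(\tau)=\tau P(V_n(\tau))$. We claim that $\tn{V_n(\tau)}\le3\varrho/4$ for $\lvert\tau\rvert\le2$. Indeed, if this holds for $n$, then \eqref{e:Theta} applies to $w=\bar b+V_n(\tau)$ and gives
\[
\tn{V_{n+1}(\tau)}\le2\bigl(\varrho/8+2^{-3L}+\varrho/8\bigr)\le3\varrho/4 .
\]
By Cauchy's estimate, the coefficient of $\tau^j$ in $V_n$ has norm at most $2^{-j}$. By induction on $n$, this coefficient equals $U_j^P$ for $j\le n$. Thus $\tn{\bar b+V_{3L}(1)-v}\le2^{-3L}$. On the other hand, $\bar b+V_n(1)$ is the $n$-th iterate of $\Theta$ at $\bar b$, so \eqref{e:Theta} gives $\tn{\bar b+V_n(1)-b}\le8^{-n}+2\cdot2^{-3L}$. This proves the first bound, and the second follows from it. Finally, \eqref{e:gir} and \eqref{e:Z} give $\lVert\calM(v)-b\rVert_\infty\le\tn{v-b}$. Hence $\lVert M(v)-v\rVert_\infty\le2^{-4L}+8\cdot2^{-3L}\le2^{-2L}$.
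\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ch}]
The circuits for $\bar b$ and $P$ in Lemma~\ref{l:tree} can be written as a string whose length is a fixed polynomial in the length of the input. For any string $\mathfrak s$ of this length, let $v_{\mathfrak s}$ be the real grid function given by \eqref{e:tree} and \eqref{e:v}. Put $v_{\mathfrak s}=0$ if $\mathfrak s$ does not describe circuits of the required format. All numbers involved have a common denominator which is a power of two with polynomial exponent.

By (F1), the value $v_{\mathfrak s}(\gamma)$ is an $\FCH$ function of $(\Lambda,\mathfrak c,\mathfrak s,\gamma)$. By (F1) again, so are $M(v_{\mathfrak s})(\gamma)$ and $M_f(v_{\mathfrak s})$. Call $\mathfrak s$ valid if
\[
\lVert v_{\mathfrak s}\rVert_\infty\le2\Lambda\qquad\text{and}\qquad\lVert M(v_{\mathfrak s})-v_{\mathfrak s}\rVert_\infty\le2^{-2L}.
\]
Both suprema are attained at grid points. A third application of (F1) counts the grid points which violate these inequalities and so decides validity. A fourth counts the valid strings with a given prefix.

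By Lemma~\ref{l:tree} a valid string exists. The function $\mathcal A$ finds the first one bit by bit and returns $M_f(v_{\mathfrak s})$. For every valid $\mathfrak s$, Lemma~\ref{l:quad} gives $\lVert v_{\mathfrak s}-\calM(v_{\mathfrak s})\rVert_\infty\le2^{-L}$. Lemmas~\ref{l:pert} and~\ref{l:quad} then show that $\lvert M_f(v_{\mathfrak s})-u_T(x)\rvert\le2^{-4L}+2^{-\Lambda-1}\le2^{-\Lambda}$.
\end{proof}

\section{Deep neural networks}\label{sec:dnn}

\subsection{Basic DNN calculus}

\begin{lemma}\label{l:calc}
Assume Setting~\ref{s:dnn}. Then the following items hold.
\begin{enumerate}[(i)]
\item\label{c:i} Let a function of at most $s$ variables be computed in $s$ steps, each of which takes a positive part or an affine combination, with coefficients bounded by $2^s$, of the variables and earlier results. Then it is realized by a DNN of size at most $Cs^3$.
\item\label{c:ii} Let a circuit of size $s$ map the first $q$ binary digits of each coordinate of $x\in[0,1]^d$ to a number written in binary. Then a DNN of size at most $C(sdq)^C$ computes this number outside a set of measure at most $dq2^{-q}$.
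\item\label{c:iii} For every DNN $\Phi$ and $q\in\N$, a circuit of size at most $C(q\calS(\Phi))^C$ evaluates $\calR(\Phi)$ up to $2^{-q}$ at all points with coordinates in $2^{-q}\Z\cap[-q,q]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:calc}]
For \eqref{c:i} use one layer per step and carry all values along by $y=y_+-(-y)_+$. Note that minima and maxima of two numbers take boundedly many steps.

For \eqref{c:ii} iterate $\beta=\min\{1,(2^q(y-\frac12)+1)_+\}$, $y\mapsto2y-\beta$, starting from $y=x_i$. This produces the correct digits unless the fractional part of $2^jx_i$ lies in $(\frac12-2^{-q},\frac12)$ for some $j<q$. Then use $\min$ for conjunction and $\beta\mapsto1-\beta$ for negation.

For \eqref{c:iii} note that there are at most $\calS(\Phi)$ layers, each of which enlarges values and errors by a factor of at most $2^{C\calS(\Phi)}$. Hence fixed point arithmetic with $C(q+\calS(\Phi)^2)$ digits suffices.
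\end{proof}

\subsection{DNN representation of particle approximations}

\begin{lemma}\label{l:part}
Item \eqref{t2:i} of Theorem~\ref{t:horizon} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:part}]
Let $B=cd^c$, $J\in\N$, and $h=1/J$. For independent Brownian motions $W^1,\ldots,W^J$ let $Y^i_0=x$ and
\[
Y^i_{k+1}=Y^i_k+\frac hJ\sum_{l=1}^J\mu_d(Y^i_k,Y^l_k)+W^i_{(k+1)h}-W^i_{kh},\qquad\hat u(x)=\frac1J\sum_{i=1}^Jf_d(Y^i_{JT}).
\]
Let $X^i$ be the solution of \eqref{e:mv} driven by $W^i$ and let $e_k=(\E\lVert Y^i_k-X^i_{kh}\rVert^2)^{1/2}$, which does not depend on $i$. The Lipschitz condition and the independence of the $X^i$ give
\[
e_{k+1}\le(1+2ch)e_k+h\bigl(3BJ^{-1/2}+2c(Bh+\sqrt{dh})\bigr).
\]
Hence $(\E\lvert\hat u(x)-u_T(x)\rvert^2)^{1/2}\le ce_{JT}+BJ^{-1/2}\le\epsilon/2$ for all $x$, with $J$ polynomial in $d$, $1/\epsilon$, and $e^T$.

If $\mu_d$ does not depend on its second argument, then the $Y^i$ are independent Euler schemes. By Girsanov's theorem, the relative entropy of the law of $X^i_T$ with respect to that of $Y^i_{JT}$ is at most $H=c^2T(B^2h^2+dh)$. The error is then at most $B\sqrt{2H}+BJ^{-1/2}$, so $J$ can be taken polynomial in $d$, $1/\epsilon$, and $T$.

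In both cases Fubini's theorem and Markov's inequality give an outcome for which the $L^2([0,1]^d)$ error is at most $\epsilon$ and all Brownian increments are polynomially bounded in $dJT$. For this outcome, item \eqref{c:i} of Lemma~\ref{l:calc} represents $\hat u$ by a DNN of size polynomial in $dJT$.
\end{proof}

\subsection{A DNN kernel which counts}
Let $\Delta(t)=\dist(t,\Z)$. Note that $\Delta(2\Delta(t))=\Delta(2t)$.

\begin{setting}\label{s:count}
Let $d,m,n\in\N$ satisfy $n\le d^{1/3}$ and $n\le m\le d^{3/4}$. For $\zeta\in\{0,1\}^m$ let $U(\zeta)\in\{0,\ldots,2^n-1\}$ be the integer formed by the last $n$ bits. Let $N(\zeta)\in\Z$ and $p(\zeta)\in\N\cap[1,\sqrt d]$ depend only on the other bits. Let $\theta\colon\{0,1\}^m\times\{0,1\}^n\to[0,2]$ satisfy
\begin{equation}\label{e:theta}
\bar\theta(\zeta):=2^{-n}\sum_{s\in\{0,1\}^n}\theta(\zeta,s)=2^{-n}\Bigl(U(\zeta)+\frac{N(\zeta)+1/4}{p(\zeta)}\Bigr).
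\end{equation}
For $x\in[0,1]^d$ let $\zeta(x)=(\mathbf 1_{\{x_i>1/2\}})_{i\le m}$ and $\psi(x)=\Delta\bigl((N(\zeta(x))+\frac14)/p(\zeta(x))\bigr)$.
\end{setting}

\begin{lemma}\label{l:count}
There exists an absolute constant $C_0$ with the following property. Assume Setting~\ref{s:count} with $d\ge C_0$. Then there exist $3$-Lipschitz functions $\mu^\theta$ and $f$, bounded by $d^6$ and with $f$ independent of $\theta$, such that the following items hold.
\begin{enumerate}[(i)]
\item\label{k:i} If $\theta$ is a linear combination, with coefficients in $[-2,2]$, of the output bits of a circuit of size $s$, then $\mu^\theta$ and $f$ are realized by DNNs of size at most $(ds)^{C_0}$.
\item\label{k:ii} We have $\lVert\mu^\theta-\mu^{\theta'}\rVert_\infty\le\lVert\theta-\theta'\rVert_\infty$.
\item\label{k:iii} For all $T\in[C_0(n+\log d),d]$ we have $\lVert u_T-\psi\rVert_{L^2([0,1]^d)}\le10^{-3}$.
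\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:count}]
First we construct the kernel. Choose $k,k'\in\N$ with $R:=2^k\in[d^5,2d^5)$ and $\sigma:=2^{k'}/(2n+2)\in(R/16,R/8]$, and let $J=k+k'+n\le n+C\log d$. Let $\kappa$ and $\kappa'$ denote componentwise truncation to $[-R,R]$ and $[-R/2,R/2]$. Split $y\in\R^d$ into blocks $y^0,\ldots,y^{k-1}\in\R^m$, scalars $y^k,\ldots,y^J$, a block $\eta\in\R^n$, and unused coordinates, with $y^0$ first. This is possible for large $d$. Let
\begin{align*}
\varphi_1(y)&=\kappa'(y^0-\tfrac12),\\
\varphi_j(y)&=\kappa'(2y^{j-1}),&&2\le j\le k+k',\ j\ne k,\\
\varphi_k(y)&=\theta(\zeta,s)\,\rho(y),\\
\varphi_j(y)&=\sigma\Delta(2\kappa(y^{j-1})/\sigma),&&k+k'<j\le J,
\end{align*}
where $\zeta_i=\mathbf 1_{\{y_i^{k-1}>0\}}$, $s_i=\lfloor\eta_i\rfloor\bmod2$, and
\[
\rho(y)=\min\Bigl\{\min_{i\le m}\lvert y_i^{k-1}\rvert,\ \min_{i\le n}\Delta(\kappa(\eta_i))\Bigr\}.
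\]
For $1\le j\le J$ let the $j$-th block of $\mu^\theta(z,y)$ be $\varphi_j(y)-\kappa(y^j)$, and let all other components vanish. Let $f(y)=\kappa(y^J)/\sigma$, so that $\lvert f\rvert\le16$.

The function $\rho$ is $1$-Lipschitz and vanishes wherever $(\zeta,s)$ jumps. Hence every $\varphi_j$ is $2$-Lipschitz. The $\varphi_j$ depend on disjoint sets of variables, so $\mu^\theta$ is $3$-Lipschitz. The bound $d^6$ and \eqref{k:ii} are immediate.

For \eqref{k:i} only $\varphi_k$ needs an argument. We represent every bit $\beta$ in the circuit by the number $\beta\rho$. For the input bits we have $\zeta_i\rho=\min\{\rho,(y_i^{k-1})_+\}$ and $s_i\rho=\min\{\rho,s_i\Delta(\kappa(\eta_i))\}$, where $s_i\Delta(\kappa(\eta_i))$ is a continuous piecewise linear function of $\eta_i$ with $O(R)$ pieces. Conjunction is the minimum, and negation is subtraction from $\rho$. Thus Lemma~\ref{l:calc} gives \eqref{k:i}.

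Next, call $x\in[0,1]^d$ good if
\[
\lvert x_i-\tfrac12\rvert\ge d^{-2}\quad(i\le m),\qquad\dist\bigl(2^j\bar\theta(\zeta(x)),\tfrac12\Z\bigr)\ge d^{-2}\quad(1\le j\le n).
\]
Let $x$ be uniformly distributed and condition on $(N,p)$. By \eqref{e:theta}, $2^j\bar\theta$ is an odd multiple of $2^{j-n}/(4p)$, whereas the points of $\frac12\Z$ are even multiples. So the $j$-th condition on $\bar\theta$ can fail only if $2^{j-n}<4pd^{-2}$. Moreover, $2^j\bar\theta$ is uniformly distributed modulo one on $2^{n-j}$ equally spaced points. The probability of failure is therefore at most $4d^{-2}+8pd^{-2}$. Altogether, the points which are not good have measure at most $14/d$.

Now fix a good $x$ and write $\bar\theta=\bar\theta(\zeta(x))$. Since $\mu^\theta$ does not depend on $z$, we have $X^x_t=\mathfrak m_t+W_t$ with a deterministic $\mathfrak m$ which satisfies
\begin{equation}\label{e:ode}
\tfrac{d}{dt}\mathfrak m_t^j=\E[\varphi_j(\mathfrak m_t+W_t)]-\E[\kappa(\mathfrak m^j_t+W^j_t)],\qquad1\le j\le J.
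\end{equation}
The other coordinates of $\mathfrak m$ are constant. For $t\le d$,
\begin{equation}\label{e:tail}
\P\bigl(\max\nolimits_{i\le d}\lvert W_{t,i}\rvert>d^2\bigr)\le2de^{-d^3/2}.
\end{equation}
The components of the $\varphi_j$ are bounded by $R/2$, so the right-hand side of \eqref{e:ode} points inwards when a coordinate reaches $\pm3R/4$. Hence all coordinates of $\mathfrak m_t$ stay in $[-3R/4,3R/4]$, and the last expectation in \eqref{e:ode} is within $e^{-T}/2$ of $\mathfrak m^j_t$.

Define target values $a^0=(x_i)_{i\le m}$ and
\[
a^j=2^{j-1}(a^0-\tfrac12)\ \ (1\le j<k),\qquad a^{k+j}=\frac{2^j\bar\theta}{2n+2}\ \ (0\le j\le k'),
\]
and $a^{k+k'+j}=\sigma\Delta(2^j\bar\theta)$ for $1\le j\le n$. Let $a\in\R^d$ have these blocks and agree with $x$ elsewhere. We claim that
\begin{equation}\label{e:target}
\lVert\E[\varphi_j(a+W_t)]-a^j\rVert\le e^{-T}/2,\qquad t\in[T/2,T],\ 1\le j\le J.
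\end{equation}
For $j\ne k$ we have $\varphi_j(a)=a^j$. Since $x$ is good, $\varphi_j$ is affine on the cube of radius $d^2$ around $a$. For the last $n$ blocks this holds because $a^{j-1}$ has distance at least $\sigma d^{-2}/2>d^2$ from the set $\frac\sigma4\Z$. Thus \eqref{e:tail} and symmetry give \eqref{e:target}.

For $j=k$ we have $\lvert a_i^{k-1}\rvert\ge d^3/4$. Outside the event in \eqref{e:tail}, therefore, $\varphi_k(a+W_t)=\theta(\zeta(x),s)\min_i\Delta(\eta_i)$, where $\eta$ is the corresponding block of $x+W_t$. By the Fourier series of the heat kernel, the law of $\eta$ modulo $2\Z^n$ is within $3ne^{-\pi^2t/2}$ of the uniform law in total variation. Under the uniform law, $s$ is uniform on $\{0,1\}^n$ and independent of the $\Delta(\eta_i)$, which are independent and uniform on $[0,\frac12]$. Their minimum has mean $1/(2n+2)$. This proves \eqref{e:target} for $j=k$.

Let $e_j(t)=\lVert\mathfrak m_t^j-a^j\rVert$, so that $e_0=0$. By \eqref{e:ode} and \eqref{e:target} we have $e_j'\le-e_j+2e_{j-1}+e^{-T}$ almost everywhere on $[T/2,T]$. Hence $D=\sum_{j=1}^J4^{-j}e_j$ satisfies $D'\le-D/2+e^{-T}$, and
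\[
e_J(T)\le4^J\bigl(2R\sqrt d\,e^{-T/4}+2e^{-T}\bigr)\le1
\]
if $C_0$ is large. Since $a^J=\sigma\psi(x)$, we obtain $\lvert u_T(x)-\psi(x)\rvert\le2/\sigma$. Thus the $L^2$ error is at most $2/\sigma+17\sqrt{14/d}$, which proves \eqref{k:iii}.
\end{proof}

\section{DNN approximations of the expectations}\label{sec:final}

An $L^2$ approximation of $u_T$ solves a counting problem only on average. To reach all inputs we use the random self-reducibility of the permanent \cite{Lip,GS}.

\begin{proof}[Proof of Theorem~\ref{t:horizon}]
Item \eqref{t2:i} is Lemma~\ref{l:part}. Let $d,T,n$ be as in \eqref{t2:ii}. If $C$ is large, then $d$ and $n$ are large and $T\ge C_0(n+\log d)$.

First we choose $\theta$. Take a power of two $r\in[2n,4n]$ and the first $r$ primes larger than $4n$. They are $O(n\log n)$, hence at most $\sqrt d$. Let $l=O(\log n)$ satisfy $2^l\ge4n^2p$ for all these primes $p$. Let $\zeta$ consist of $\log_2r$ bits which select $p$, of $n^2+2$ groups of $l$ bits, and of the $n$ bits of $U$. Then $m=O(n^2\log n)\le d^{3/4}$. Reduced modulo $p$, the groups define $A\in\mathbb F_p^{n\times n}$ and $\lambda,a\in\mathbb F_p$. Let $g(\zeta,s)\in\{0,\ldots,p-1\}$ be the residue of
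\[
\lambda(-1)^{n-\sum_js_j}\prod_{i=1}^n\sum_{j=1}^nA_{ij}s_j+a\mathbf 1_{\{s=0\}},
\]
and let $\theta=g/p+2^{-n}(U+\frac1{4p})$. Then \eqref{e:theta} holds with $N=\sum_sg(\zeta,s)$, and Ryser's formula gives $N\equiv\lambda\per A+a\pmod p$. The function $\theta$ is a linear combination, with coefficients in $[0,1]$, of the bits of $U$, the indicators of the primes, and the products of these indicators with the bits of $g$. Lemma~\ref{l:count} yields $\mu,f$ of the required kind, with
\[
\psi=\chi_{\per A}(\lambda,a),\qquad\chi_j(\lambda,a):=\Delta\Bigl(\frac{\lambda j+a+1/4}{p}\Bigr).
\]

Let $\Psi$ be a $\frac1{100}$-approximation, so that $\lVert\calR(\Psi)-\psi\rVert_{L^2}\le0.011$. We now generate the input $x$ as follows. Choose $p,A,\lambda,a,U$ uniformly. Encode each field element $\alpha\in\{0,\ldots,p-1\}$ by the integer $\alpha+p\alpha'$, with an independent $\alpha'$ uniform on $\{0,\ldots,\lfloor2^l/p\rfloor-1\}$. Put $x_i=(\zeta_i+\omega_i)/2$ for $i\le m$ and $x_i=\omega_i$ otherwise, with $\omega$ uniform on $[0,1]^d$. The density of $x$ is at most $(1-\frac1{4n^2})^{-n^2-2}\le2$.

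By Markov's inequality, the root mean square error given $p$ is at most $0.022$ for at least $r/2\ge n$ of the primes. For each such prime fix values of $U$, $\omega$, and the $\alpha'$ which preserve this bound, and absorb $\omega$ into the first layer of $\Psi$. Item \eqref{c:iii} of Lemma~\ref{l:calc} then gives a circuit of size polynomial in $d\calS(\Psi)$ which computes $\chi_{\per A}(\lambda,a)$ with root mean square error at most $0.023$ over uniform $(A,\lambda,a)$.

Next we decode. The numbers $\Delta((i+\frac14)/p)$, $0\le i<p$, are a rearrangement of the numbers $(2i+1)/(4p)$, so their variance is $(1-p^{-2})/48\ge1/50$. For $j\ne j'$ the pair $(\lambda j+a,\lambda j'+a)$ is uniform on $\mathbb F_p^2$. Hence $\chi_j$ and $\chi_{j'}$ have root mean square distance at least $1/5$. Given $A$, we evaluate the circuit at all $(\lambda,a)$ and return a $j$ for which $\chi_j$ is nearest to the result. This is $\per A$ whenever the error given $A$ is below $1/10$. The exceptional matrices form a fraction of at most $0.23^2<1/16$.

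For an arbitrary $A$, choose $A'\in\mathbb F_p^{n\times n}$ uniformly and apply this procedure to $A+tA'$ for $t=1,\ldots,4n$. Each of these matrices is uniform. With probability at least $3/4$, at most $n$ answers are wrong. In that case the Berlekamp--Welch algorithm recovers the polynomial $t\mapsto\per(A+tA')$, which has degree at most $n$, and hence $\per A$. We take the majority of polynomially many repetitions and fix a choice of the random matrices which works for all $A$.

Thus the permanent modulo each of $n$ distinct primes has circuits of size polynomial in $d\calS(\Psi)$. The product of these primes exceeds $n!$. The Chinese remainder theorem proves \eqref{t2:ii}.

For \eqref{t2:iii} let $G\colon\{0,1\}^n\to\{0,1\}$ be arbitrary. Apply Lemma~\ref{l:count} with $m=2n$, $p=2$, $N=G(\zeta_1,\ldots,\zeta_n)$, and $\theta(\zeta,s)$ equal to the right-hand side of \eqref{e:theta}. For $\varepsilon\ge2^{-n}$, the kernel which belongs to $G=0$ is within $\varepsilon$ of $\mu^\theta$ and has size polynomial in $d$. For $\varepsilon<2^{-n}$, the kernel $\mu^\theta$ itself has size polynomial in $d2^n\le d/\varepsilon$.

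Here $\psi=\frac18+\frac14G$. Given a $\frac1{100}$-approximation with at most $P$ parameters, fix $\omega$ and $U$ as above and compare the output with $\frac14$. The resulting Boolean function differs from $G$ on a fraction of at most $(8\cdot0.011)^2<0.01$ of the inputs. There are at most $(P+1)^{P+2}$ architectures with at most $P$ parameters, and each has VC-dimension $O(P^2\log P)$, see \cite{BHLM}. By Sauer's lemma, at most $2^{O(nP^3)}$ Boolean functions arise in this way. Each of them is within relative Hamming distance $0.01$ of at most $2^{2^{n-1}}$ of the $2^{2^n}$ functions $G$. Hence, for large $n$, some $G$ requires $P\ge2^{n/4}$.
\end{proof}

It remains to combine these results.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Clearly \eqref{t1:iii} implies \eqref{t1:i}, and \eqref{t1:i} implies \eqref{t1:ii}.

Assume \eqref{t1:ii}. The functions from item \eqref{t2:ii} of Theorem~\ref{t:horizon} with $T=d$, extended by zero functions for small $d$, form an admissible family. Hence $\Per(\lfloor d^{1/3}\rfloor)$ is polynomially bounded in $d$, which is \eqref{t1:iv}.

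Assume \eqref{t1:iv}. Fix an admissible family, $d,T\in\N$, and $\epsilon\in(0,1)$. Let $\Lambda=\lceil\Lambda_0+cd^c+T+\log_2(2/\epsilon)\rceil$ and $q=q(\Lambda)$. Item \eqref{c:iii} of Lemma~\ref{l:calc} gives a circuit of size $\poly(\Lambda)$ which, together with $d$, $T$, and the first $q$ digits of the coordinates of $x$, is a $q$-code for every $x\in[0,1]^d$. By Theorem~\ref{t:ch} and (F2), a circuit of size $\poly(\Lambda)$ maps these digits to $u_T(x)$ up to $2^{-\Lambda}$. We convert it into a DNN by item \eqref{c:ii} of Lemma~\ref{l:calc} and truncate the output to $[-\Lambda,\Lambda]$. This DNN has size $\poly(\Lambda)$, and its squared $L^2$ error is at most $4^{-\Lambda}+4\Lambda^2dq2^{-q}\le\epsilon^2$. This proves \eqref{t1:iii}.
\end{proof}

\section{Conclusion}
For McKean--Vlasov SDEs with additive noise and bounded network coefficients, avoiding the curse of dimensionality on polynomially long horizons is equivalent to the existence of small circuits for the permanent. If the permanent needs exponential circuits, then particle approximations already reach the longest horizon that is possible in general, which is of order $\log d$. At the same time, the noise keeps the problem inside the counting hierarchy.

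Our hard kernels are not of gradient type, and we do not know whether the equivalence persists for gradient flows such as the granular media equation. It also remains open whether a single $\#\mathsf P$ oracle suffices in Theorem~\ref{t:ch}, and whether that theorem extends to diffusion coefficients which depend on the law, where Girsanov's theorem is not available.

\end{document}
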